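# A short proof of the low-energy expansion for a non-Hermitian chain with random phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional non-Hermitian Schrödinger equation whose hopping amplitudes are independent, uniformly distributed phases. Derrida, Jacobsen and Zeitak expanded its Lyapounov exponent $\gamma(E)$ and its density of states $\rho(E)$ formally in powers of the energy, and found $\rho=\frac1{\pi^2}+\frac4{3\pi^3}|E|^2+\cdots$. We give a short proof that both expansions hold to all orders, as asymptotic series, with $\rho$ defined by Dirichlet boundary conditions. The coefficients follow from one recursion for rational functions. The same argument shows that $\gamma$ and $\rho$ are infinitely differentiable in the whole complex plane.

## 1 Introduction

Random chains with non-Hermitian hopping have been much studied since the work of Hatano and Nelson [1]. One of the simplest is that of Feinberg and Zee [2],

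$$
e^{i\theta_n}\psi_{n+1}+e^{i\chi_n}\psi_{n-1}=E\psi_n , \tag{1.1}
$$

in which all the phases are independent and uniform on $[0,2\pi]$.

Derrida, Jacobsen and Zeitak [3] showed how to expand the Lyapounov exponent $\gamma(E)$ and the density of states $\rho(E)$ of this chain to any order in $E$. They expanded the invariant distribution $P(r,E)$ of $r_n=|\psi_n/\psi_{n-1}|$, integrated it against $\log r$, and differentiated the result twice. The calculation is formal: as they point out, their expansion of $P$ presupposes $r\gg E$, whereas the integral extends down to $r=0$.

The problem resembles the band centre anomaly of the Anderson model [4, 5], for which a rigorous treatment was given by Campanino and Klein [6]. The closest rigorous result is a general theorem of Sadel and Schulz-Baldes [7, Theorem 1] on random group actions near the identity. Applied to pairs of transfer matrices, it gives the existence of an expansion for $\gamma$. It does not control derivatives with respect to $E$, and we know of no earlier proof of the expansion of $\rho$.

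To state the result, let $D=\frac{d}{dx}x\frac{d}{dx}$ and $Rf(x)=f(1/x)$. Starting from $q_0=1/(1+x^2)$, define

$$
q_m=-\frac1{1+x^2}\sum_{n=1}^m\left[\frac{x^2}{(n!)^2}+\frac{1+R}{((n+1)!)^2}\right]D^nq_{m-n},
\qquad c_m=\int_0^\infty q_m\,dx . \tag{1.2}
$$

We shall prove the following. *The Lyapounov exponent and the Dirichlet density of states of Eq. (1.1) are $C^\infty$ functions of the complex energy, which depend only on $|E|$. As $E\to0$,*

$$
\gamma(E)\sim\frac{|E|^2}{4\sum_{m\ge0}c_m|E|^{2m}}=\sum_{m\ge1}a_m|E|^{2m},
\qquad
\rho(E)\sim\frac2\pi\sum_{m\ge1}m^2a_m|E|^{2m-2}. \tag{1.3}
$$

*The number $c_m$ is rational for odd $m$, and is a rational multiple of $\pi$ for even $m$.* The sign $\sim$ means that truncation after the term $|E|^{2m}$ leaves an error $O(|E|^{2m+2})$, for every $m$.

The values $c_0=\pi/2$, $c_1=-1/6$ and $c_2=\pi/1152$ give

$$
\begin{aligned}
\gamma(E)&=\frac{|E|^2}{2\pi}+\frac{|E|^4}{6\pi^2}+\Big(\frac1{18\pi^3}-\frac1{1152\pi}\Big)|E|^6+O(|E|^8),\\
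\rho(E)&=\frac1{\pi^2}+\frac{4|E|^2}{3\pi^3}+\Big(\frac1{\pi^4}-\frac1{64\pi^2}\Big)|E|^4+O(|E|^6),
\end{aligned} \tag{1.4}
$$

in agreement with [3].

In Section 2 we express $\gamma$ in terms of an arbitrary trial function. In Section 3 we choose this function order by order, which proves the expansion of $\gamma$ by elementary calculus. Section 4 shows that the expansion can be differentiated, using one estimate which is proved in Appendix A. The arithmetic of the $c_m$ is worked out in Appendix B.

## 2 The Lyapounov exponent and the random map

Take $\psi_0=0$ and $\psi_1=1$. The transfer matrices of Eq. (1.1) are independent and identically distributed, and they and their inverses have norm at most $1+|E|$. Under a product of such matrices, any fixed non-zero vector has an almost sure, non-random exponential growth rate [8]. This defines

$$
\gamma(E)=\lim_{N\to\infty}\frac1{2N}\log\big(|\psi_N|^2+|\psi_{N+1}|^2\big). \tag{2.1}
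$$

By bounded convergence, the disorder average $\langle\cdot\rangle$ has the same limit.

We first recall how $\rho$ is obtained from $\gamma$ (the Thouless formula, see [3, 9]). One has $|\psi_{N+1}|=\prod_\alpha|E-E_\alpha|$, where the $E_\alpha$ are the Dirichlet eigenvalues on $N$ sites. Averaging over $\chi_N$ with Jensen's formula gives

$$
\langle\log|\psi_{N+1}|\rangle=\big\langle\log\max(|E\psi_N|,|\psi_{N-1}|)\big\rangle ,
$$

which differs from $\frac12\langle\log(|\psi_{N-1}|^2+|\psi_N|^2)\rangle$ by at most $1+\big|\log|E|\big|$. Hence $N^{-1}\langle\log|\psi_{N+1}|\rangle\to\gamma$ locally in $L^1$. Taking the Laplacian in $E$, we see that the averaged eigenvalue distribution converges to

$$
\rho=\frac1{2\pi}\Delta\gamma , \tag{2.2}
$$

which at this stage is only known to be a measure.

The phase of $E$ can be absorbed into $\theta_n$ and $\chi_n$, so we now take $E$ real. The ratio $z_n=\psi_{n-1}/\psi_n$ is a point of the Riemann sphere $S$. It is independent of $\chi_n$, and

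$$
|z_{n+1}|^{-1}=|z_n-Ee^{-i\chi_n}|,\qquad z_1=0 .
$$

We therefore introduce

$$
Af(z)=\int_0^{2\pi}\frac{d\varphi}{2\pi}\,f(z+Ee^{i\varphi}),\qquad Rf(z)=f(1/z),\qquad T=AR .
$$

These operators do not increase the supremum norm. They preserve radial functions, that is, functions of $x=|z|^2$, and for radial $f$ one has $\langle f(z_{n+1})\rangle=T^nf(0)$.

Let $\ell(z)=\log(1+|z|^2)$. The difference $\ell(z+b)-\ell(z)$ is smooth in $(b,z)\in\mathbb C\times S$, because in the coordinate $w=1/z$ it equals $\log\frac{|w|^2+|1+bw|^2}{1+|w|^2}$. At step $n$ the logarithm in Eq. (2.1) increases by $\ell(z_n-Ee^{-i\chi_n})-\ell(z_n)$, whose average over $\chi_n$ is $(A\ell-\ell)(z_n)$.

Now take any trial function $V=\ell+u$, with $u$ smooth on $S$. Since $\ell-R\ell=\log x$, the expression

$$
\Gamma[V]=AV-RV-\log x=(A\ell-\ell)+(T-1)Ru \tag{2.3}
$$

is smooth on $S$, and

$$
2\gamma(E)=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}T^n\Gamma[V](0). \tag{2.4}
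$$

Indeed, the term $A\ell-\ell$ reproduces the average of Eq. (2.1), and the sum involving $(T-1)Ru$ telescopes.

Thus $2\gamma$ lies between the minimum and the maximum of $\Gamma[V]$, and it suffices to make $\Gamma[V]$ nearly constant. The condition $\Gamma[V]=2\gamma$ is an analogue of the functional equation used by Nieuwenhuizen [10] for harmonic chains.

## 3 Perturbation theory

### 3.1 Choice of the trial function

We remove the error one order at a time, as in [7]. Here each step can be done explicitly.

Let $\mathcal F$ be the space of real functions $f(x)$ such that $f$ and $Rf$ are both smooth on $[0,\infty)$. They define smooth functions on $S$. On radial functions $\partial_z\partial_{\bar z}=D$, and

$$
RDR=x^2D . \tag{3.1}
$$

In particular $D$ maps $\mathcal F$ into itself. Also $D\ell=(1+x)^{-2}\in\mathcal F$.

In the Taylor expansion of $V(z+Ee^{i\varphi})$, only the terms with equal numbers of $\partial_z$ and $\partial_{\bar z}$ survive the average over $\varphi$. For $V$ in $\mathcal F$ or in $\ell+\mathcal F$, this gives

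$$
AV-V=\sum_{n=1}^m\frac{E^{2n}}{(n!)^2}D^nV+\mathcal O(E^{2m+2}). \tag{3.2}
$$

Here $\mathcal O(E^j)$ stands for $E^j$ times a smooth function of $(E,z)\in\mathbb R\times S$. The remainder has this form because the left-hand side is smooth on $\mathbb R\times S$, including at $z=\infty$.

We construct functions $V_m$, with $V_m-\ell$ a polynomial in $E^2$ with coefficients in $\mathcal F$, and numbers $a_m$, such that

$$
\Gamma[V_m]=2\gamma_m+f_m,\qquad \gamma_m=\sum_{j=1}^ma_jE^{2j},\qquad f_m=\mathcal O(E^{2m+2}). \tag{3.3}
$$

For $m=0$ take $V_0=\ell$. Given $V_{m-1}$, Eq. (3.2) shows that $f_{m-1}=E^{2m}h+\mathcal O(E^{2m+2})$ with $h\in\mathcal F$. Put

$$
a_m=\frac1{2\pi}\int_0^\infty\frac{h+Rh}{1+x^2}\,dx,\qquad
g=\frac{4a_m-h-Rh}{1+x^2},\qquad
v(x)=\int_1^x\frac{dt}t\int_0^tg . \tag{3.4}
$$

Then $Dv=g$, and $v$ is smooth at $x=0$. Since $Rg=x^2g$ and $\int_0^\infty g=0$, we have $\int_0^{1/t}g=\int_t^\infty g=-\int_0^tg$. It follows that $Rv=v$, so $v\in\mathcal F$ and $(A-R)v=E^2g+\mathcal O(E^4)$. With

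$$
V_m=V_{m-1}+E^{2m-2}v-\tfrac12E^{2m}(h+g), \tag{3.5}
$$

the lower orders of $\Gamma$ are unchanged, and the coefficient of $E^{2m}$ becomes

$$
h+g-\tfrac12(1-R)(h+g)=\tfrac12\big[h+Rh+(1+x^2)g\big]=2a_m .
$$

This proves Eq. (3.3). By Eq. (2.4),

$$
|\gamma-\gamma_m|\le\tfrac12\sup_S|f_m|=O(E^{2m+2}). \tag{3.6}
$$

At the first step $h=(1+x)^{-2}$, which gives $a_1=1/(2\pi)$.

### 3.2 The coefficients

The integrations in Eq. (3.4) are not needed to compute the $a_m$. By Eq. (3.5), $V_m$ and $\gamma_m$ tend to formal power series $\hat V$ and $\hat\gamma$ in $E^2$, which satisfy

$$
A\hat V-R\hat V-\log x=2\hat\gamma,\qquad A=\sum_{n\ge0}\frac{E^{2n}}{(n!)^2}D^n .
$$

Apply to this equation either $1+R$, or $D$ together with Eq. (3.1). Both annihilate $\log x$, and both leave an equation for $\hat p=D\hat V$ alone:

$$
(1+R)\sum_{n\ge0}\frac{E^{2n}}{((n+1)!)^2}D^n\hat p=\frac{4\hat\gamma}{E^2},
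\qquad
R\hat p=x^2\sum_{n\ge0}\frac{E^{2n}}{(n!)^2}D^n\hat p . \tag{3.7}
$$

Since $a_1\neq0$, we may write $\hat p=(4\hat\gamma/E^2)\sum_mq_mE^{2m}$. Then $\hat\gamma$ drops out, and at order $E^{2m}$

$$
q_m+Rq_m=\delta_{m0}-\sum_{n=1}^m\frac{(1+R)D^nq_{m-n}}{((n+1)!)^2},
\qquad
Rq_m=x^2q_m+x^2\sum_{n=1}^m\frac{D^nq_{m-n}}{(n!)^2}.
$$

Eliminating $Rq_m$ gives $q_0=1/(1+x^2)$ and the recursion (1.2).

Finally $\int_0^\infty\hat p\,dx=[x\hat V']_0^\infty=1$, because $[x\ell']_0^\infty=1$ while $xf'$ vanishes at both ends for $f\in\mathcal F$. Hence the $q_m$ are integrable and

$$
\frac{4\hat\gamma}{E^2}\sum_{m\ge0}c_mE^{2m}=1 .
$$

With Eq. (3.6), this proves the expansion (1.3) of $\gamma$.

## 4 The density of states and the invariant distribution

Fix any $E_0>0$ and let $0<E\le E_0$. The positive constants $C$ and $c$ below may depend on $E_0$, on $m$ and on the number of derivatives, but not on $E$ or $n$.

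Let $H^s$ be the Sobolev space of the sphere, and let $\|f\|_s$ be the distance in $H^s$ from $f$ to the constants. We show in Appendix A that, for every integer $s\ge1$ and every smooth $f$,

$$
\|T^nf\|_s\le CE^{1-s}e^{-cnE^2}\|f\|_s . \tag{4.1}
$$

Sobolev estimates on the transfer operator were used to prove smoothness of the density of states of Hermitian chains in [11, 12]. What matters here is that only a fixed power of $E$ is lost, whereas $f_m$ can be made smaller than any power.

### 4.1 Differentiation of the expansion

Translations of the plane are generated by smooth vector fields on $S$. For $j\ge1$ the operator $T^{(j)}=\partial_E^jT$ therefore costs $j$ derivatives. It also annihilates constants, so

$$
\|T^{(j)}f\|_{H^s}\le C\|f\|_{s+j}. \tag{4.2}
$$

By Leibniz's rule, $\partial_E^k(T^nf_m)$ is a sum, with coefficients at most $k!$, of the terms

$$
T^{n_0}\,T^{(j_1)}T^{n_1}\cdots T^{(j_l)}T^{n_l}\,\partial_E^{j_0}f_m ,
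$$

where $0\le l\le k$, $\;j_1,\dots,j_l\ge1$, $\;j_0+\dots+j_l=k$ and $n_0+\dots+n_l=n-l$.

To bound such a term in the supremum norm, discard $T^{n_0}$ and use $\sup|f|\le C\|f\|_{H^2}$. Then apply Eqs. (4.2) and (4.1) alternately. Only indices $s\le k+2$ occur, so the term is at most

$$
CE^{2m+2-k}\prod_{i=1}^lE^{-k-1}e^{-cn_iE^2}.
$$

The indices $n_1,\dots,n_l$ determine $n_0$, and the sum over each of them gives a factor $CE^{-2}$. Thus, uniformly in $n$,

$$
\big|\partial_E^k\,T^nf_m(0)\big|\le CE^{2m+2-k(k+4)} . \tag{4.3}
$$

By Eq. (2.4), the Cesàro means of $T^nf_m(0)$ converge to $2(\gamma-\gamma_m)$. The Arzelà–Ascoli theorem shows that this limit is $C^\infty$ for $E>0$ and obeys the bounds (4.3). Use these bounds with $m$ replaced by some $m'\ge m+k(k+3)/2$. Since $\gamma_{m'}-\gamma_m$ is a polynomial divisible by $E^{2m+2}$, we obtain

$$
\big|\partial_E^k(\gamma-\gamma_m)\big|\le CE^{2m+2-k}\qquad\text{for all }k,m\ge0 . \tag{4.4}
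$$

Return now to complex $E$. By the chain rule, the partial derivatives of order $k$ of $(\gamma-\gamma_m)(|E|)$ are $O(|E|^{2m+2-k})$. As $\gamma(0)=0$, this function is $C^{2m+1}$ across the origin. But $\gamma_m$ is a polynomial in $|E|^2$, and $m$ and $E_0$ are arbitrary. Hence $\gamma$ is $C^\infty$ on $\mathbb C$, with Taylor series $\sum a_m|E|^{2m}$ at the origin.

By Eq. (2.2), $\rho$ is $C^\infty$ as well, and $\Delta|E|^{2m}=4m^2|E|^{2m-2}$ gives its expansion (1.3).

### 4.2 The invariant distribution

We have not needed $P(r,E)$, but its expansion follows from the same estimate. By Eq. (4.1), the series

$$
V=V_m+R\sum_{n\ge0}\big[T^nf_m-T^nf_m(0)\big]
$$

converges in every $H^s$, with $\|V-V_m\|_{H^4}\le CE^{2m-3}$. By Eq. (2.3), $\Gamma[V]$ is constant, so $p=DV$ satisfies $Ap=|z|^{-4}Rp$. Since $(1+x)^2\partial_z\partial_{\bar z}$ is the Laplacian of the sphere,

$$
|p-DV_m|\le CE^{2m-3}(1+x)^{-2}, \tag{4.5}
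$$

and $\mu=\pi^{-1}p\,d^2z$ is a finite signed measure of total mass one. It is invariant, as the change of variable $z\to1/z$ shows:

$$
\mu(Tf)=\frac1\pi\int(Rf)(Ap)\,d^2z=\mu(f).
$$

For smooth $f$ the oscillation of $T^nf$ tends to zero by Eq. (4.1), and therefore $T^nf\to\mu(f)$ uniformly. So $\mu$ is the unique invariant probability measure, and in particular does not depend on $m$. The limiting density of $r_n=1/|z_n|$ is $2r^{-3}p(r^{-2})$. Taking $m$ large in Eq. (4.5), we find

$$
P(r,E)\sim\frac2{r^3}\,\frac{\sum_mq_m(r^{-2})E^{2m}}{\sum_mc_mE^{2m}}=\frac4\pi\frac r{1+r^4}+\cdots .
$$

The error after order $E^{2m}$ is at most $CE^{2m+2}\,r/(1+r^2)^2$ for all $r>0$. The restriction $r\gg E$ of [3] is thus unnecessary.

## 5 Discussion

The main simplification is to work with the trial function $V$ instead of the invariant distribution. Equation (2.4) turns an approximate solution directly into a bound on $\gamma$, and Eq. (3.7) identifies $\gamma$ as a normalisation constant. The twice iterated integral equation of [3], its double sums and integration constants, and the logarithmic integrals all disappear. The ratio $F/(\pi G+H)$ of rational series found there takes the form (1.3), with numerator $|E|^2$.

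Compared with the general argument of [7], the explicit formula (3.4) replaces the use of hypoellipticity, the maximum principle and the Fredholm alternative. The passage from $\gamma$ to $\rho$ requires only the estimate (4.1).

Smoothness also bears on two questions raised in [3]. No derivative of $\rho$ is singular at $|E|=2/\sqrt3$, where a sharp maximum was observed. Moreover $\rho=0$ for $|E|>2$, because the hopping matrix has norm at most $2$, so all the derivatives of $\rho$ vanish at $|E|=2$. We do not decide whether $\rho$ is analytic at $|E|=2/\sqrt3$, nor whether the series (1.3) diverge, as the numerical data of [3] suggest.

## Appendix A. Justification of Eq. (4.1)

We use two standard properties of $H^s$, for real $s\ge1$ [13].

- Multiplication by a smooth function is bounded, and so is composition with a Möbius map, uniformly over compact sets of such maps. In particular $R$ and $A$ are bounded uniformly in $E\le E_0$.
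- For functions supported in a fixed disc of the plane, the norm is equivalent to $\|(1+|\xi|)^s\tilde f(\xi)\|_{L^2}$, where $\tilde f$ is the Fourier transform.

In Fourier space $A$ is multiplication by the Bessel function $J_0(E|\xi|)$. One has $J_0(t)=1-t^2/4+\cdots$ near $0$, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Hence, for some $b>0$,

$$
|J_0(E|\xi|)|\le\frac{C}{\sqrt{E(1+|\xi|)}}\ \text{ for all }\xi,
\qquad
J_0(E|\xi|)^2\le1-bE^2\ \text{ for }|\xi|\ge1. \tag{A.1}
$$

**Two steps gain half a derivative.** With a fixed smooth cutoff, write $Rf=F_1+F_2$, where $F_1$ vanishes for $|z|\ge E_0+2$ and $F_2$ vanishes for $|z|\le E_0+1$. Then $AF_2$ vanishes on the unit disc, so $RAF_2$ is supported in the closed unit disc. In each term of

$$
T^2f=AR\,(AF_1)+A\,(RAF_2),
$$

one factor $A$ thus acts on a function supported in a fixed disc, and the first bound (A.1) applies to it. Since $T$ preserves constants,

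$$
\|T^2f\|_{s+1/2}\le CE^{-1/2}\|f\|_s . \tag{A.2}
$$

**Two steps contract the Dirichlet norm.** For real $f$ and $g$, put $(f,g)=\int_{\mathbb C}\nabla f\cdot\nabla g\,d^2z$ and $[f]=(f,f)^{1/2}$. By conformal invariance and Poincaré's inequality, $[f]$ is equivalent to $\|f\|_1$, and $[Rf]=[f]$. The operator $A$ is symmetric for this product, and $[Af]\le[f]$.

Dinh, Kaufmann and Wu [14] obtained a spectral gap in this norm for general non-elementary random Möbius maps, by a compactness argument. We need its dependence on $E$, which an elementary form of the uncertainty principle provides.

Call $f$ *inner* if the unit disc contributes at least half of $[f]^2$. Since inversion exchanges the disc and its exterior, at least one of $f$ and $Rf$ is inner.

Split $\nabla f=G_<+G_>$ into its Fourier components with $|\xi|<1$ and $|\xi|\ge1$. By the Cauchy–Schwarz inequality, $\sup|G_<|^2\le\pi(2\pi)^{-2}[f]^2$, so the $L^2$ norm of $G_<$ on the unit disc is at most $[f]/2$. If $f$ is inner, it follows that

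$$
\|G_>\|_{L^2}\ge\Big(\frac1{\sqrt2}-\frac12\Big)[f]\ge\frac{[f]}5 .
$$

The second bound (A.1) then gives $[Af]\le\kappa[f]$, with $\kappa=e^{-bE^2/50}$.

Now let $f$ be arbitrary and put $g=Tf$. If $Rg$ is inner, then $[Tg]\le\kappa[g]\le\kappa[f]$. If $g$ is inner, then $[g]^2=(Rf,Ag)\le\kappa[f][g]$, and $[Tg]\le[g]\le\kappa[f]$. In both cases

$$
[T^2f]\le e^{-bE^2/50}\,[f]. \tag{A.3}
$$

For $n\ge4s-4$, applying Eq. (A.2) $2s-2$ times and then Eq. (A.3) gives

$$
\|T^nf\|_s\le CE^{1-s}\,[T^{n-4s+4}f]\le CE^{1-s}e^{-cnE^2}\|f\|_s .
$$

For the finitely many smaller $n$, Eq. (4.1) follows from the boundedness of $T$.

## Appendix B. Calculation of the $c_m$

Let $y=1/(1+x^2)$. Then $x^2y=Ry=1-y$ and $R(xy)=xy$, and

$$
\begin{aligned}
Dy^k&=4k^2xy^{k+1}-4k(k+1)xy^{k+2},\\
D(xy^k)&=(2k-1)^2y^k-8k^2y^{k+1}+4k(k+1)y^{k+2}.
\end{aligned}
$$

These are the families of functions used in [3], written in the variable $x$. The spaces $\mathbb Q[y]$ and $xy\,\mathbb Q[y]$ are preserved by $R$ and mapped into each other by $D$. By Eq. (1.2), $q_m$ lies in the first for even $m$ and in the second for odd $m$. Being integrable, it contains neither a constant term nor a term $xy$. The rationality statement of Section 1 now follows from

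$$
\int_0^\infty y^{k+1}dx=\frac\pi2\binom{2k}k4^{-k},\qquad\int_0^\infty xy^{k+2}dx=\frac1{2k+2}\qquad(k\ge0).
$$

The first two functions are $q_0=y$ and $q_1=x(-3y^2+8y^3-4y^4)$, whence $c_0=\pi/2$ and $c_1=-1/6$. At the next order,

$$
\begin{aligned}
Dq_1&=-27y^2+296y^3-844y^4+896y^5-320y^6,\\
D^2q_0&=36y^2-328y^3+672y^4-384y^5 .
\end{aligned}
$$

Integrating Eq. (1.2), and using $\int Df=0$ and $\int yRf=\int yf$ for $f\in\mathcal F$, we get

$$
c_2=\frac12\int_0^\infty y\,Dq_1\,dx+\frac7{36}\int_0^\infty y\,D^2q_0\,dx=-\frac{3\pi}{128}+\frac{7\pi}{288}=\frac\pi{1152}.
$$
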